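# Sharp Depth Thresholds for Adversarial Weight Perturbations of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a wide He-initialized ReLU network of depth $L$ can change when each weight matrix is perturbed adversarially by at most $\omega$ in spectral norm. The largest change in the logarithm of the norm of the last hidden layer is of order $\min\{\omega L^{3/2},\omega^{4/5}L\}$. The largest change in its direction is of order $\min\{\omega L^{3/2},\omega^{2/5}\}$. Hence the features are stable exactly up to $\omega\asymp L^{-5/4}$, while the standard estimate requires $\omega\lesssim L^{-9/2}$. It is also proved that the linearization at initialization is accurate exactly up to $\omega\asymp L^{-5/2}$, while the standard estimate requires $\omega\lesssim L^{-6}$. An algorithm making one rank-one change per layer attains the bounds for the features.

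**Keywords.** Parameter perturbation, random ReLU network, lazy training, Gaussian comparison, Wills functional.

## 1 Introduction

Many convergence and generalization proofs for deep ReLU networks rest on the fact that the network changes little in a ball around its random initialization [1, 4, 16]. The trained weights depend on the initial ones, so the estimate must hold for the worst point of the ball. The admissible radius then governs how wide the network has to be.

For width $n$, depth $L$ and radius $\omega\lesssim L^{-9/2}\log^{-3}n$, Allen-Zhu, Li and Song [1, Lemma 8.2] proved that the hidden layers move by $O(\omega L^{5/2}\sqrt{\log n})$. The factor $L^{5/2}$ is still in use [17]. To our knowledge, neither the true dependence on the depth nor the radius at which stability ends was known.

We settle both questions. Our lower-bound construction resembles the adversarial parameter attack of Yu, Wang and Gao [15]. The part of a weight matrix that annihilates the incoming activation does not affect the forward pass, but it governs the response to changes. They used this freedom to make rank-one changes in different layers add up. In a random network this part is independent of the forward pass. We use it to carry a signal from layer to layer, and each perturbation adds to the signal.

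### 1.1 Contributions

The results are summarized below, with the output vector normalized to length about one. Logarithms are omitted from the earlier ranges.

| Worst case over the ball | Earlier bound | This paper |
|---|---|---|
| Relative change of the features | $O(\omega L^{5/2}\sqrt{\log n})$ for $\omega\lesssim L^{-9/2}$ [1] | $\Theta(\min\{\omega L^{3/2},\omega^{4/5}L\})$ for $\omega\le L^{-5/4}$ |
| Change of their direction | the same | $\Theta(\min\{\omega L^{3/2},\omega^{2/5}\})$ for $\omega$ below a constant |
| Linearization error | $O(\omega^{4/3}L^3\sqrt{\log n})$ for $\omega\lesssim L^{-6}$ [4] | $O(\omega^{4/3}L^{5/3}+\omega^{3/2}L^{9/4})$ for $\omega\le L^{-5/2}$ |

There are thus two thresholds, $L^{-5/2}$ and $L^{-5/4}$, and both are sharp (Corollary 4.2). Between them, the features barely move but the linearization fails. The reason is that ReLU layers contract angles, so perturbations can accumulate over only about $\omega^{-2/5}$ layers.

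### 1.2 Related work

**Stability near initialization.** The closest results are [1, Lemma 8.2] and [4, Lemma 4.1]. The latter allows linearization at any point of its smaller ball, whereas we linearize at the initialization. The deterministic bound in [11] contains the product of the spectral norms, which is exponential in $L$ here. The exponent $3/2$ appears in [9] for the typical effect of one gradient step. Sharp bounds for perturbations of the input are given in [7].

**Parameter attacks.** The attack in [15] keeps the activations fixed and lowers a robustness measure. That paper does not consider random networks or the movement of the features.

**Gaussian methods.** Lemma 5.1 is a form of Gordon's inequality [8], and applying such inequalities to exponential moments follows Stojnic [12]. Our potential is a weighted Wills functional [14, 10]. The lower bound uses Gaussian conditioning as in [3, 2]. The contraction of the angle between two fixed inputs is well known [5, 6].

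## 2 Perturbations of a random network

A *Gaussian* scalar, vector or matrix has independent $N(0,1/n)$ entries. The norm $\|\cdot\|$ is Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\phi(t)=\sqrt2\max\{t,0\}$, applied coordinatewise, and fix a unit input $x_0\in\mathbb R^{n_0}$. Let $W_1\in\mathbb R^{n\times n_0}$, $W_2,\dots,W_L\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$ be independent and Gaussian. This is He initialization with the factor $\sqrt2$ moved into the activation. For $\Delta$ in
$$\mathcal B(\omega)=\{(\Delta_1,\dots,\Delta_L):\|\Delta_l\|\le\omega\text{ for all }l\},$$
define
$$h_0^\Delta=x_0,\qquad h_l^\Delta=\phi\big((W_l+\Delta_l)h_{l-1}^\Delta\big),\qquad x_l^\Delta=\frac{h_l^\Delta}{\|h_l^\Delta\|},\qquad F(\Delta)=\langle w,h_L^\Delta\rangle .$$
The superscript is dropped when $\Delta=0$. The normalization of a zero vector is taken to be an arbitrary unit vector. The *linearization error* is
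$$\mathrm{Err}(\Delta)=F(\Delta)-F(0)-\langle\nabla F(0),\Delta\rangle .$$

For the unperturbed network, put
$$a_l=W_lx_{l-1},\qquad\lambda_l=\|\phi(a_l)\|,\qquad D_l=\operatorname{diag}(1_{a_l>0}),\qquad P_l=I-x_lx_l^T .$$
The $a_l$ are independent Gaussian vectors. The bounds are expressed through
$$K=\min\{L,\omega^{-2/5}\},\qquad \rho=\omega K^{3/2}.$$
Note that $\rho\le1/K$, with equality if $K<L$. **Throughout, we assume $K\ge K_0$ and $n\ge K^3$**, where $K_0$ is a sufficiently large absolute constant.

## 3 Algorithm

Let $\epsilon$ be a small absolute constant, $\beta=\pm K^{-1/2}$, and $s_l=\epsilon\omega\min\{l,K\}$. Let $\gamma_l,\gamma_l'$ be fresh Gaussian scalars.

**Algorithm 1.**

1. Compute $a_l,x_l$ for $l=1,\dots,L$.
2. Set $\xi_L=w$. For $l=L,\dots,1$, put $u_l=\sqrt2D_l(\xi_l+\beta a_l)$ and $\hat u_l=u_l/\|u_l\|$. If $l\ge2$, put
$$\xi_{l-1}=P_{l-1}W_l^T\hat u_l+\gamma_lx_{l-1}.\tag{1}$$
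3. Set $y_0=x_0$. For $l=1,\dots,L$, write $y_{l-1}=\cos\theta\,x_{l-1}+\sin\theta\,z$ with $z\perp x_{l-1}$ a unit vector. Put $g_l=(I-\hat u_l\hat u_l^T)W_lz+\gamma_l'\hat u_l$, or take a fresh Gaussian $g_l$ if $\sin\theta=0$. Then put
$$b_l=\cos\theta\,a_l+\sin\theta\,g_l+s_lu_l,\qquad\Delta_l=(b_l-W_ly_{l-1})y_{l-1}^T,\qquad y_l=\frac{\phi(b_l)}{\|\phi(b_l)\|}.$$
4. Output $\Delta$.

**Remark 3.1.** The signal is $t_l=\langle\xi_l,P_ly_l\rangle$, with $t_0=0$. Each layer passes on all but a fraction $O(1/K)$ of it, so perturbations of size $\omega$ maintain it at order $\omega K$. The term $\beta a_l$ converts it into a relative change of norm of order $\omega\sqrt K$ per layer.

## 4 Sharp perturbation bounds

The first theorem limits every attack. It is proved in Section 5.1.

**Theorem 4.1.** With probability at least $1-CLe^{-cn/K^2}$, all $\Delta\in\mathcal B(\omega)$ and $l\le L$ satisfy
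$$\|x_l^\Delta-x_l\|\le C\omega K^{3/2},\qquad\left|\ln\frac{\|h_l^\Delta\|}{\|h_l\|}\right|\le C\omega K^{1/2}L,\qquad|\langle w,x_L^\Delta-x_L\rangle|\le C\omega K .$$

The second theorem shows that all three bounds are attained. It is proved in Section 5.2.

**Theorem 4.2.** For either sign of $\beta$, with probability at least $1-CLe^{-cn/K^3}$, Algorithm 1 returns matrices of rank at most one with $\|\Delta_l\|_F\le\omega$ and
$$\|x_L^\Delta-x_L\|\ge c\omega K^{3/2},\qquad\operatorname{sign}(\beta)\ln\frac{\|h_L^\Delta\|}{\|h_L\|}\ge c\omega K^{1/2}L,\qquad\langle w,x_L^\Delta-x_L\rangle\ge c\omega K .$$

In particular, the orders are the same for spectral and Frobenius balls. If $q=\|h_L^\Delta\|/\|h_L\|$, then $\|h_L^\Delta-h_L\|/\|h_L\|$ lies between $|q-1|$ and $|q-1|+\|x_L^\Delta-x_L\|$. This gives the following.

**Corollary 4.1.** If $\omega\le L^{-5/4}$, then with probability at least $1-CLe^{-cn/K^3}$,
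$$\max_{\Delta\in\mathcal B(\omega)}\frac{\|h_L^\Delta-h_L\|}{\|h_L\|}\asymp\min\{\omega L^{3/2},\omega^{4/5}L\}.$$

The next theorem and its corollary are proved in Section 5.3.

**Theorem 4.3.** Let $\omega\le L^{-5/2}$ and $\nu=\min\{\omega^{2/3},\omega^{1/3}L^{-2}\}$. With probability at least $1-CL^2e^{-cn\nu^2}$,
$$\max_{\Delta\in\mathcal B(\omega)}|\mathrm{Err}(\Delta)|\le C\big(\omega^{4/3}L^{5/3}+\omega^{3/2}L^{9/4}\big).$$

**Corollary 4.2.** Fix $k>0$, and let $\omega=L^{-k}$, $n\ge L^{5+2k}$ and $L\to\infty$. With probability tending to one, $\max_{\Delta}\langle\nabla F(0),\Delta\rangle=(1+o(1))\omega L$, and the following hold over $\mathcal B(\omega)$.

1. If $k>5/2$, then $\max|\mathrm{Err}|=o(\omega L)$.
2. If $5/4<k<5/2$, the relative change of the features is $o(1)$, but $\max|\mathrm{Err}|=(1+o(1))\omega L$.
3. If $k<5/4$, the norm of the features can be multiplied or divided by $\exp\Theta(L^{1-4k/5})$, while their direction moves by $O(\omega^{2/5})$.

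**Remark 4.1.** In the usual kernel scaling, the output is $\sqrt nF$ and $\omega=R/\sqrt n$ with $R\ge1$. Theorem 4.3 makes the error vanish for $n\gg R^8L^{10}$. The earlier bound needs $n\gg R^8L^{18}$, up to logarithms. The upper bounds extend to finitely many inputs by a union bound.

## 5 Proofs of the results in Section 4

We use Bernstein's inequality, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms [13]. Suprema over perturbations are limits of maxima over finite subsets, by continuity.

### 5.1 Proof of Theorem 4.1

Four lemmas are needed.

**Lemma 5.1.** Let $\delta_i\in\mathbb R^n$ be finitely many vectors. Let $H_i:\mathbb R^n\times\mathbb R\to\mathbb R$ be Lipschitz, with $H_i(v',t')\ge H_i(v,t)$ whenever $t'-t\ge\|v'-v\|$. Let the matrix $G$, the vectors $g',g''$ and the scalar $\gamma$ be independent and Gaussian. Then
$$\max_iH_i(G\delta_i,\|\delta_i\|\gamma)\quad\text{is stochastically dominated by}\quad\max_iH_i(\|\delta_i\|g'',\langle g',\delta_i\rangle).$$

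*Proof.* By mollification we may assume that $H_i$ is smooth, with $\|\nabla_vH_i\|\le\partial_tH_i$. Let $\chi:\mathbb R\to[0,1]$ be a smooth nonincreasing approximation of the indicator of a half-line, and let $\Phi=\prod_i\chi(H_i)$.

Interpolate from the first Gaussian family to the second. Their covariances agree for $i=j$, so the derivative of $\mathbb E\Phi$ is
$$\frac1{2n}\sum_{i\ne j}\big(\|\delta_i\|\|\delta_j\|-\langle\delta_i,\delta_j\rangle\big)\,\mathbb E\Big[\Phi_{ij}\big(\langle\nabla_vH_i,\nabla_vH_j\rangle-\partial_tH_i\,\partial_tH_j\big)\Big],$$
where $\Phi_{ij}=\chi'(H_i)\chi'(H_j)\prod_{k\ne i,j}\chi(H_k)\ge0$. Every term is nonpositive. Now let $\chi$ tend to the indicator. ∎

Write $\Lambda_\alpha(g,y)=\alpha\langle g,y\rangle-\alpha^2\|y\|^2/2$, so that $\mathbb Ee^{n\Lambda_\alpha(g,y)}=1$ for Gaussian $g$. For $\alpha$-Lipschitz functions $f_i$, apply Lemma 5.1 to $H_i=f_i(v)+\alpha t-\alpha^2\|\delta_i\|^2/2$. Moving the expectation over $\gamma$ inside the maximum gives
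$$\mathbb E\max_ie^{nf_i(G\delta_i)}\le\mathbb E\max_ie^{n[f_i(\|\delta_i\|g'')+\Lambda_\alpha(g',\delta_i)]}.\tag{2}$$

The weighted Wills functional of points $y_i$ with weights $k_i$ is
$$\mathbb E\sup_ie^{n[k_i+\Lambda_\alpha(g,y_i)]}=\Big(\frac{n\alpha^2}{2\pi}\Big)^{n/2}\int\sup_ie^{n[k_i-\alpha^2\|y-y_i\|^2/2]}\,dy .$$
The right side shows that it is invariant under a common translation of the $y_i$. It does not increase when an orthogonal projection is applied to the $y_i$. To see this, move the expectation over the complementary part of $g$ inside the supremum.

**Lemma 5.2.** Let $b,v\in\mathbb R^n$, $\alpha,\kappa>0$ and $\psi(z)=\phi(b+z)-\phi(b)$. Put $q=\sqrt{1+2\alpha^2/\kappa}$ and $\chi_i=\exp(-n\kappa\min\{b_i,0\}^2/2)$. Then
$$\mathbb E\sup_ze^{n[\Lambda_\alpha(g,\psi(z))+\langle v,\psi(z)\rangle-\kappa\|z\|^2/2]}\le e^{n\|v\|^2/\kappa}\prod_i\big(1+(q-1)\chi_i\big).$$

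*Proof.* The left side factors over the coordinates. Consider one coordinate, multiplied by $\sqrt n$ so that $g\sim N(0,1)$. Let
$$k(g)=\sup_{y\in\mathbb R}e^{(\alpha g+v)y-\alpha^2y^2/2-\kappa y^2/4}=e^{(\alpha g+v)^2/(2\alpha^2+\kappa)}\ge1 .$$
A Gaussian integral gives $\mathbb Ek=qe^{v^2/\kappa}$. If $\psi(z)\ne0$, then $z^2\ge\psi(z)^2/2+\min\{b,0\}^2$. The supremum is therefore at most $\max\{1,\chi k\}\le1+\chi(k-1)$. Its expectation is at most $e^{v^2/\kappa}(1+\chi(q-1))$. ∎

A ReLU layer contracts angles but not radial errors. We supply the missing contraction by rescaling. For $\|y\|=1+\zeta$ with $|\zeta|\le1/2$, let $N(y)=\sigma(y)y$ be the positive multiple of $y$ with norm $1+\zeta-\zeta|\zeta|$. Then $|\sigma(y)-1|\le2\zeta^2$.

**Lemma 5.3.** Let $\|x\|=1$ and $m(y)=\mathbb E\|\phi(Gy)-\phi(Gx)\|^2$ for a Gaussian matrix $G$. Let $\theta$ be the angle between $x$ and $y$. There are absolute constants $c_0,c_1>0$ such that $d=\|y-x\|\le c_0$ implies
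$$d^2/2\le m(y)\le d^2-c\theta^3,\qquad\|N(y)-x\|\le2d,\qquad m(N(y))\le d^2-c_1d^3 .$$

*Proof.* The arc-cosine formula [5] gives
$$m(y)=d^2-\tfrac2\pi\|y\|(\sin\theta-\theta\cos\theta),$$
and $\sin\theta-\theta\cos\theta\asymp\theta^3$. Also $d^2=\zeta^2+2(1+\zeta)(1-\cos\theta)$, so $d\asymp|\zeta|+\theta$. This proves the first claim. The second follows from $\|N(y)-y\|=\zeta^2$.

Passing to $N(y)$ keeps $\theta$, lowers $\zeta^2$ by at least $|\zeta|^3$, and raises the other term of $d^2$ by at most $\zeta^2\theta^2$. Thus $m(N(y))\le d^2-|\zeta|^3-c\theta^3+Cd^4$. ∎

For the rest of this subsection, put
$$\alpha=\frac1{\omega K^2}=\frac1{\rho\sqrt K}\ge\sqrt K .$$
For $\Delta\in\mathcal B(\omega)$, define the rescaled trajectory
$$y_0=x_0,\qquad y_l=\phi\big((W_l+\Delta_l)N(y_{l-1})\big)/\lambda_l .$$
By homogeneity,
$$\frac{h_l^\Delta}{\|h_l\|}=\frac{y_l}{\prod_{j<l}\sigma(y_j)}.\tag{3}$$

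Let $E_l$ be the event $|\lambda_l-1|\le1/K$. Let $I_l$ be the set of $\Delta$ such that $E_j$ holds and $\|y_j-x_j\|\le1/\alpha$ for all $1\le j\le l$. We only use $y_l$ on $E_l$ and for $\Delta\in I_{l-1}$.

Let $\Psi$ be a concave nondecreasing $C^1$ function on $[0,\infty)$ with $\Psi(0)=0$, such that $u\Psi'(u)$ is nondecreasing and
$$\Psi'(u)\le\frac{\alpha^2}{100},\qquad\sqrt u\,\Psi'(u)\le\frac{\alpha}{100\sqrt K}.\tag{4}$$
With a fresh Gaussian vector $g$, and with empty suprema equal to zero, define $Z_0=1$ and
$$Z_l=\mathbb E\Big[1_{E_l}\sup_{\Delta\in I_{l-1}}e^{n[\Lambda_\alpha(g,y_l-x_l)+\Psi(\|y_l-x_l\|^2)]}\Big].$$

**Lemma 5.4.** Write $d=\|y_{l-1}-x_{l-1}\|$. For $0\le\eta\le1/K$,
$$Z_l\le e^{Cn/K^2}\,\mathbb E\sup_{\Delta\in I_{l-1}}\exp n\Big[\Lambda_{(1-\eta)\alpha}(g,y_{l-1}-x_{l-1})+\Psi(d^2)-c_1d^3\Psi'(d^2)+C_1\big(d^2\Psi'(d^2)\big)^2\Big],$$
where $C$ and $C_1$ do not depend on $\Psi$.

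*Proof.* Write $a=a_l$, $\lambda=\lambda_l$, $x=x_{l-1}$, $y=y_{l-1}$ and $V(v)=\Psi(\|v\|^2)$.

*Step 1: comparison.* Define
$$f(b)=\Lambda_\alpha\Big(g,\frac{\phi(b)-\phi(a)}\lambda\Big)+V\Big(\frac{\phi(b)-\phi(a)}\lambda\Big),\qquad\bar f(b)=\sup_z\big[f(b+z)-(1-4/K)\alpha\|z\|\big].$$
The function $f$ is bounded above, so $\bar f$ is finite and $(1-4/K)\alpha$-Lipschitz.

Put $\delta=P_{l-1}y$, $p=\sigma(y)\langle x,y\rangle$ and $r=\sigma(y)\|\delta\|$. Since $\|\Delta_lN(y)\|\le2\omega$, the bracket in the definition of $Z_l$ is at most
$$\bar f(pa+\sigma(y)W_l\delta)+2/K^2 .$$
As $\sigma(y)\le1+2/K$, this is a $(1-\eta)\alpha$-Lipschitz function of $W_l\delta$. Given the earlier layers, the restriction of $W_l$ to $x^\perp$ is independent of $a$. Hence (2) gives
$$Z_l\le e^{2n/K^2}\,\mathbb E\Big[1_{E_l}\sup_{\Delta\in I_{l-1}}e^{n[\Lambda_{(1-\eta)\alpha}(g',\delta)+\bar f(pa+rg'')]}\Big].\tag{5}$$
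By Lemma 5.3, $(p,r)$ lies in $\mathcal D=\{(p,r):r\ge0,\ (p-1)^2+r^2\le4/\alpha^2\}$.

*Step 2: integration over $g$.* Fix $(p,r)\in\mathcal D$ and work on $E_l$. Put $b=pa+rg''$ and
$$V_0=\Psi\big((1+3/K)\|\phi(b)-\phi(a)\|^2\big).$$
Split the supremum defining $\bar f(b)$ into shells $\tau-1/n\le\alpha\|z\|\le\tau$, where $\tau=j/n$ and $j\ge1$. On such a shell, with $\kappa=\alpha^2/\tau$,
$$-(1-4/K)\alpha\|z\|\le-\tau/2+4\tau/K+1/n-\kappa\|z\|^2/2 .$$

Let $\psi$ be as in Lemma 5.2. By concavity and (4), the $V$ term in $f(b+z)$ is at most
$$V_0+\langle v,\psi(z)\rangle+\tau^2/25$$
for some $v$ depending only on $a,b$, with $\|v\|\le\alpha/\sqrt K$. By the second bound in (4), it is also at most $V_0+\tau/\sqrt K$. Use the former estimate for $\tau\le1$ and the latter for $\tau>1$.

Translate the Wills functional by $(\phi(b)-\phi(a))/\lambda$, and apply Lemma 5.2 with $\alpha/\lambda$. The shell contributes to $\mathbb E_ge^{n\bar f(b)}$ at most
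$$e^{1+n[V_0-\tau/2+4\tau/K+e_\tau]}\,\Pi_\tau,\qquad\Pi_\tau=\prod_i\big(1+(q-1)\chi_i\big).\tag{6}$$
Here $q^2=1+2\tau(1+3/K)$. The error $e_\tau$ is $\tau/K+\tau^2/25$ for $\tau\le1$, and $\tau/\sqrt K$ for $\tau>1$.

*Step 3: integration over $a,g''$.* The coordinates of $b$ are independent with variance at least $1/(4n)$, so $\mathbb E\chi_i\le\frac12+\sqrt{\tau/K}$. By convexity, $(1+(q-1)\chi_i)^2\le1+(q^2-1)\chi_i$. Therefore
$$\frac1n\ln\|\Pi_\tau\|_{L^2}\le\frac12\ln\Big(1+\tau(1+3/K)\big(1+2\sqrt{\tau/K}\big)\Big).$$
Add $-\tau/2+4\tau/K+e_\tau$ to the right side. For $\tau\le1$, the inequality $\ln(1+\tau)\le\tau-\tau^2/6$ bounds the sum by
$$-\frac{\tau^2}{12}+\frac{\tau^2}{25}+\frac{C\tau}K+\frac{C\tau^{3/2}}{\sqrt K}\le\frac C{K^2}.$$
For $\tau>1$, the inequality $\ln(1+\tau)\le\tau\ln2$ bounds it by
$$-(1-\ln2)\tau/2+C\tau/\sqrt K\le-\tau/10 .$$

Next let $m=m(p,r)=\mathbb E\|\phi(b)-\phi(a)\|^2$. By Lemma 5.3, this squared norm is an average of $n$ independent variables of subexponential norm at most $Cm$. By (4), $m\Psi'(m)\le K^{-1/2}$. Bound $\Psi$ by its tangent at $m$ and use the moment generating function bound for subexponential variables. This gives
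$$\|e^{nV_0}\|_{L^4}\le e^{n[\Gamma(p,r)+C/K^2]},\qquad\Gamma(p,r)=\Psi(m)+C_1(m\Psi'(m))^2 .$$
Also $\|e^{\|a\|+\|g''\|}\|_{L^4}\le C$. Applying Hölder's inequality to (6) and summing over the shells, we obtain
$$\mathbb E\big[1_{E_l}e^{\|a\|+\|g''\|}e^{n[\bar f(pa+rg'')-\Gamma(p,r)]}\big]\le Cne^{Cn/K^2}.$$

*Step 4: uniformity in $(p,r)$.* Cover $\mathcal D$ by $Cn^2$ closed cells of diameter at most $1/(n\alpha)$. In each cell, choose a point minimizing $\Gamma$. Within a cell, $n\bar f(pa+rg'')$ varies by at most $\|a\|+\|g''\|$. Since $n\ge K^3$,
$$\mathbb E\Big[1_{E_l}\sup_{\mathcal D}e^{n[\bar f(pa+rg'')-\Gamma(p,r)]}\Big]\le Cn^3e^{Cn/K^2}\le e^{C'n/K^2}.$$
The variable inside is independent of $g'$ and of the earlier layers. Hence we may replace $\bar f$ by $\Gamma$ in (5) at the cost of this factor.

By Lemma 5.3, $m\le d^2-c_1d^3$. Concavity of $\Psi$ and monotonicity of $u\Psi'(u)$ then give
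$$\Gamma\le\Psi(d^2)-c_1d^3\Psi'(d^2)+C_1(d^2\Psi'(d^2))^2 .$$
Finally, $\delta=P_{l-1}(y-x)$, and removing the projection can only increase the Wills functional. ∎

*Proof of Theorem 4.1.* We first show that, for a suitable $\Psi$,
$$Z_l\le e^{Cn/K}\qquad(l\le L).\tag{7}$$
Let $\varepsilon\le1/100$ be a small absolute constant. Both functions below satisfy the conditions on $\Psi$.

If $K=L$, take $\Psi(u)=(\varepsilon/K)\ln(1+u/\rho^2)$ and $\eta=0$. Then $u\Psi'(u)\le1/K$. Lemma 5.4 gives $Z_l\le e^{Cn/K^2}Z_{l-1}$, and (7) follows.

If $K<L$, then $\alpha^2=K$ and $\rho=1/K$. Take $\Psi(u)=\varepsilon(\sqrt{u+K^{-2}}-K^{-1})$ and $\eta=\varepsilon^2/K$. At a point of norm $d$,
$$\Lambda_{(1-\eta)\alpha}\le(1-\eta)\Lambda_\alpha+\varepsilon^2d^2/2 .$$
Moreover,
$$\eta\Psi(d^2)\le\varepsilon^3(d^2+K^{-2}),\qquad d^2\Psi'(d^2)\le\varepsilon d,\qquad d^3\Psi'(d^2)\ge\tfrac\varepsilon4(d^2-K^{-2}).$$
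For small $\varepsilon$, the negative term $-c_1\varepsilon d^2/4$ absorbs all the other multiples of $d^2$. The bracket in Lemma 5.4 is then at most $(1-\eta)(\Lambda_\alpha+\Psi)+C/K^2$. Jensen's inequality gives
$$Z_l\le e^{Cn/K^2}Z_{l-1}^{1-\eta}.$$
Hence $\ln Z_l\le Cn/(\eta K^2)$, which is (7).

All the $E_l$ hold except with probability $2Le^{-cn/K^2}$. In (7), move $\mathbb E_g$ inside the supremum and apply Markov's inequality. Outside a further event of probability $Le^{-n/K}$, all $l$ and all $\Delta\in I_{l-1}$ satisfy $\Psi(\|y_l-x_l\|^2)\le C/K$. For either choice of $\Psi$, this gives
$$\|y_l-x_l\|\le C\rho=\frac C{\alpha\sqrt K}\le\frac1\alpha .$$
By induction, $I_l=\mathcal B(\omega)$ for all $l$. The first bound of the theorem follows. By (3), the logarithm in the second bound has absolute value at most
$$C\rho+CL\rho^2\le C\rho L/K=C\omega\sqrt KL .$$

Finally, let $g$ be any Gaussian vector independent of $W_1,\dots,W_l$. Apply Markov's inequality to (7) with $\pm g$. Outside a further event of probability $Ce^{-cn/K}$, we have $|\langle g,x_l\rangle|\le K^{-1/2}$ and
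$$\alpha|\langle g,y_l-x_l\rangle|\le C/K+C\alpha^2\rho^2\le C'/K$$
for all $\Delta$. Consequently,
$$|\langle g,\kappa x_l^\Delta-\kappa'x_l\rangle|\le C\omega K\qquad\text{whenever }\kappa,\kappa'=1+O(\rho).\tag{8}$$
Taking $l=L$ and $g=w$ gives the third bound. ∎

### 5.2 Proof of Theorem 4.2

**Lemma 5.5.** The vectors $a_l,\xi_l,g_l$ $(1\le l\le L)$ in Algorithm 1 are independent and Gaussian.

*Proof.* The three passes reveal the orthogonal projections of $W_l$ onto
$$\{vx_{l-1}^T:v\in\mathbb R^n\},\qquad\{\hat u_lv^T:v\perp x_{l-1}\},\qquad\{vz^T:v\perp\hat u_l\}.$$
These subspaces are mutually orthogonal, and each is determined by what was revealed before it. Each new projection is therefore Gaussian on its subspace, conditionally on the past. The scalars $\gamma_l,\gamma_l'$ supply the missing coordinates. ∎

*Proof of Theorem 4.2.* By construction,
$$x_l^\Delta=y_l,\qquad\frac{\|h_L^\Delta\|}{\|h_L\|}=\prod_l\frac{\|\phi(b_l)\|}{\|\phi(a_l)\|},\qquad\|\Delta_l\|_F=\big|s_l\|u_l\|+\gamma_l'\sin\theta-t_{l-1}\big|.\tag{9}$$
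Let $d_l=\|y_l-x_l\|$. This depends only on the triples $(a_j,\xi_j,g_j)$ with $j\le l$.

Fix $l$ and condition on the earlier triples. Write $d=d_{l-1}$ and $s=s_l$, and assume $d\le c_0$ with $c_0$ small. Note that $s\le\rho/\sqrt K\le K^{-3/2}$. Until $\epsilon$ is fixed below, the constants do not depend on it.

*Step 1: moments.* After multiplication by $\sqrt n$, the coordinates of $b_l$ are independent copies of
$$b=b_0+\sqrt2s1_{a>0}(\xi+\beta a),\qquad b_0=\cos\theta\,a+\sin\theta\,g,$$
where $a,\xi,g$ are independent $N(0,1)$ variables. Define
$$m_1=\mathbb E[\phi(b)^2-\phi(a)^2],\qquad m_2=\mathbb E[\xi(\phi(b)-\phi(a))],\qquad m_3=\mathbb E(\phi(b)-\phi(a))^2 .$$

The derivative of $\phi^2$ is Lipschitz. Expanding at $b_0$ gives $m_1=2\sqrt2s\beta\,\mathbb E[\phi(a)\phi(b_0)]+O(s^2)$. The last expectation is in $[1/2,1]$, so
$$s/\sqrt K\le\operatorname{sign}(\beta)m_1\le3s/\sqrt K .$$

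We have $|b-a|\le|a|/2+M$, where $M=d|g|+\sqrt2s|\xi|$ is independent of $a$. If $a$ and $b$ have different signs, then $|a|\le|b-a|\le2M$. This event has probability $O(d+s)$ and contributes $O((d+s)^3)$ to $\mathbb E(b-a)^2$. Gaussian integration by parts now gives
$$m_2=2s\,\mathbb P(a>0,b>0)=s(1+O(d+s)).$$
Since $2\mathbb E[1_{a>0}(b-a)^2]\ge\sin^2\theta+2s^2$, we also have
$$m_3\ge d^2+2s^2-C(d+s)^3 .$$

For an upper bound, note that $b\mapsto(\phi(b)-\phi(a))^2-2b^2$ is concave. Expand at $b_0$. The term linear in $\xi$ has mean zero, so Lemma 5.3 gives
$$m_3\le d^2-cd^3+Cs|\beta|d+Cs^2\le(1+C/K)d^2-cd^3+Cs^2 .$$

*Step 2: concentration.* Let $A=\phi(a_l)$, $B=\phi(b_l)$ and $\nu=\epsilon^2K^{-3/2}$. By Bernstein's inequality, the following hold except with probability $Ce^{-cn\nu^2}$.

- The quantities $\|A\|^2$, $\|u_l\|^2$, $\langle\xi_l,A\rangle$ and $\gamma_l'$ are within $\nu$ of $1$, $1+1/K$, $0$ and $0$.
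- The quantities $\|B\|^2-\|A\|^2$ and $\langle\xi_l,B-A\rangle$ are within $\nu(d+s)$ of $m_1$ and $m_2$.
- The quantity $\|B-A\|^2$ is within $\nu(d+s)^2$ of $m_3$.

In particular, $\|A\|$ and $\|B\|$ are $1+O(1/K)$. The identity
$$d_l^2=\frac{\|B-A\|^2-(\|B\|-\|A\|)^2}{\|A\|\|B\|}$$
yields
$$(1-C/K-Cd)d^2+s^2\le d_l^2\le(1+C/K)d^2-cd^3+Cs^2 .\tag{10}$$

*Step 3: iteration.* We claim that $d_l\le C\rho$ for all $l$. If $K=L$, iterating the upper bound in (10) gives $d_l^2\le CK(\omega K)^2=C\rho^2$.

If $K<L$, choose a large constant $M_0$. By (10), $d_l\le d$ when $d\ge M_0/K$, and $d_l\le2M_0/K$ otherwise. This proves the claim. It also justifies the assumption $d\le c_0$ inductively.

Next,
$$t_l=\frac{\langle\xi_l,B-A\rangle-\langle\xi_l,x_l\rangle\langle x_l,B-A\rangle}{\|B\|}=s_l+O(s_l/K+\nu\rho)=s_l+O(\epsilon\omega).$$
Since $|s_l-s_{l-1}|\le\epsilon\omega$, (9) gives $\|\Delta_l\|_F\le C\epsilon\omega$. Fix $\epsilon$ so that this is at most $\omega$.

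In the last $\lfloor K/2\rfloor$ layers, $s_l\ge\epsilon\omega K/2$. The lower bound in (10) therefore gives
$$d_L^2\ge(1-C/K)^K\lfloor K/2\rfloor(\epsilon\omega K/2)^2\ge c\rho^2 .$$
Since $\sum_ls_l\ge\epsilon\omega KL/2$, the estimate for $m_1$ gives
$$\operatorname{sign}(\beta)\ln\frac{\|h_L^\Delta\|}{\|h_L\|}\ge\sum_l\Big(\frac{s_l}{4\sqrt K}-C\nu\rho\Big)\ge c\omega\sqrt KL .$$
Finally, $\langle w,y_L-x_L\rangle=t_L-\frac12d_L^2\langle\xi_L,x_L\rangle\ge\epsilon\omega K/2$. ∎

### 5.3 Proofs of Theorem 4.3 and Corollary 4.2

Let $v_L=w$ and $v_{l-1}=\sqrt2W_l^TD_lv_l$ be the back-propagated vectors. Then
$$\langle\nabla F(0),\Delta\rangle=\sum_l\langle\sqrt2D_lv_l,\Delta_lh_{l-1}\rangle .$$
In this subsection, put $\hat u_l=D_lv_l/\|D_lv_l\|$ and $\xi_L=w$, define $\xi_{l-1}$ by (1), and put $u_l=\sqrt2D_l\xi_l$. As in Lemma 5.5, the $a_l,\xi_l$ are independent Gaussian vectors. Also $\xi_l$ is independent of $W_1,\dots,W_l$, because $\hat u_{l+1}$ does not depend on $W_{l+1}P_l$.

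**Lemma 5.6.** Let $0<\nu\le L^{-2}$. With probability at least $1-CLe^{-cn\nu^2}$, for all $l$,
$$\|h_l\|=1+O(L\nu),\qquad\|\sqrt2D_lv_l\|=1+O(L\nu),\qquad\|v_l-\xi_l\|+\|\hat u_l-u_l\|\le CL\nu .$$

*Proof.* With the stated probability, $|\lambda_l-1|$, $|\|u_l\|-1|$ and $|\langle\xi_l,x_l\rangle|$ are at most $\nu$, and $\|\xi_l\|\le2$. This gives the first claim. By homogeneity, $\langle v_l,h_l\rangle=\langle w,h_L\rangle$, so $\langle v_l,x_l\rangle=O(\nu)$.

Put $k_L=1$ and $k_{l-1}=\|\sqrt2D_lv_l\|$. Then $P_lv_l=k_lP_l\xi_l$. As long as $k_l\le2$, we have $\|v_l-k_l\xi_l\|\le C\nu$, and hence $k_{l-1}=k_l+O(\nu)$. Backward induction gives $k_l=1+O(L\nu)$ and the remaining claims. ∎

*Proof of Theorem 4.3.* Here $K=L$, and we may assume $n\nu^2\ge1$. Call an event *typical* if it fails with probability at most $CLe^{-cn\nu^2}$. Put
$$\mu=\omega^{1/3}L^{2/3}+\omega^{1/2}L^{5/4}\le2 .$$
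We must show $|\mathrm{Err}|\le C\mu\omega L$. The definitions give
$$L\rho\le\mu^2,\qquad\omega L^2\le\mu^3,\qquad L\nu\le\mu^2,\qquad L\nu\rho\le\mu\omega,\qquad\rho\le\mu .\tag{11}$$

*Step 1: reduction.* Now let
$$y_l=h_l^\Delta/\|h_l\|,\qquad\delta_l=P_ly_l,\qquad b_l=(W_l+\Delta_l)y_{l-1},\qquad R_l(b)=\phi(b)-\sqrt2D_lb .$$
The map $R_l$ is coordinatewise $\sqrt2$-Lipschitz, and it vanishes where $b$ has the sign of $a_l$. Telescoping $\langle v_l,h_l^\Delta-h_l\rangle$ gives
$$\mathrm{Err}=\sum_l\langle\sqrt2D_lv_l,\Delta_l(h_{l-1}^\Delta-h_{l-1})\rangle+\sum_l\|h_{l-1}\|\langle v_l,R_l(b_l)\rangle .$$

By Theorem 4.1, typically $\|y_l-x_l\|\le r_*:=C\rho$ for all $l$ and $\Delta$. Typically $\|W_l\|\le3$ for $l\ge2$, so $\|R_l(b_l)\|\le C\rho$. Lemma 5.6 and (11) then give
$$\mathrm{Err}=T_L+O(\mu\omega L),\qquad T_l=\sum_{j\le l}\langle\xi_j,R_j(b_j)\rangle .$$
We bound $T_L$ from above. The bound for $-T_L$ is identical, with $-R_l$ in place of $R_l$.

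*Step 2: conditioning.* Replace the components of $W_l$ revealed by the forward and backward passes with independent copies. The resulting Gaussian matrices $G_l$ are independent of each other and of both passes. For $l\ge2$,
$$W_l\delta_{l-1}=G_l\delta_{l-1}+\langle\xi_{l-1}-G_l^T\hat u_l,\delta_{l-1}\rangle\hat u_l ,$$
while $\delta_0=0$.

By (8), there is $t_*=C\omega L\ge6\omega$ with the following property. For any Gaussian $g$ independent of $W_1,\dots,W_l$, typically $|\langle g,\delta_l\rangle|\le t_*/2$ for all $\Delta$. Apply this to $\xi_{l-1}$ and $G_l^T\hat u_l$. With Lemma 5.6, we find that typically every $\Delta$ satisfies
$$\|y_{l-1}-x_{l-1}\|\le r_*,\qquad b_l=pa_l+G_l\delta_{l-1}+su_l+e,\tag{12}$$
where $p=\langle x_{l-1},y_{l-1}\rangle$, $|s|\le t_*$ and $\|e\|\le3\omega$.

Take a fresh Gaussian vector $g$. Let $S_l$ be the supremum of
$$T_l+\mu\langle g,\phi(b_l)-\phi(a_l)\rangle$$
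over those $\Delta$ that satisfy (12) in layers $1,\dots,l$, and let $S_0=0$. We shall prove that, for every $\vartheta\in\mathbb R$,
$$\mathbb P(S_l>\vartheta+C\mu\omega)\le\mathbb P(S_{l-1}>\vartheta)+CLe^{-cn\nu^2}.\tag{13}$$
Iteration then gives $S_L\le C\mu\omega L$. By (8), the term containing $g$ is $O(\mu\omega L)$, so the theorem follows.

*Step 3: comparison.* Drop the index $l$ from $a,\xi,u,D,R$, and write $\delta=\delta_{l-1}$. Put
$$f(b)=\langle\xi,R(b)\rangle+\mu\langle g,\phi(b)-\phi(a)\rangle .$$
On the typical event $\|\xi\|,\|g\|\le2$, this function is $10$-Lipschitz. Consider those $\Delta$ that satisfy (12) in the earlier layers and have $\|y_{l-1}-x_{l-1}\|\le r_*$. For them, define
$$H_\Delta(v,t)=T_{l-1}+\sup_{|s|\le t_*,\,z}\big[f(pa+v+su+z)-10(\|z\|-t-3\omega)_+\big].$$
These functions satisfy the hypothesis of Lemma 5.1, and
$$S_l\le\sup_\Delta H_\Delta(G_l\delta,\|\delta\|\gamma)+10r_*|\gamma| .$$
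The last term is typically $O(\rho\nu)$.

Apply Lemma 5.1 conditionally on both passes, the earlier $G_j$, and $g$. Typically, uniformly in $\Delta$, we have $\langle g',\delta\rangle\le t_*/2$ and
$$\langle g',\delta\rangle=\langle g',\phi(b_{l-1})-\phi(a_{l-1})\rangle+O(\rho\nu).$$
For $l=1$, this quantity is zero. Thus $g'$ can serve as the fresh vector in $S_{l-1}$.

Since $f$ is $10$-Lipschitz, the supremum defining $H_\Delta$ can be restricted to $\|z\|\le(t+3\omega)_+$. If $t+3\omega<0$, the penalty term equals $10(t+3\omega)\le\mu(t+3\omega)$. Therefore (13) follows once we show that typically
$$f(b+z)\le\mu\|z\|+C\mu\omega\tag{14}$$
for all $\|z\|\le t_*$ and all $b=pa+rg''+su$ with $|p-1|\le r_*$, $0\le r\le r_*$ and $|s|\le t_*$.

*Step 4: proof of (14).* Put $\tau_*=t_*/\mu$ and $k_i=\sqrt2(|\xi_i|+\mu|g_i|)$. Define
$$J=\{i:|a_i|/2\le r_*|g_i''|+\sqrt2t_*|\xi_i|+2\tau_*k_i\},\qquad Q=\sum_{i\in J}k_i^2 .$$
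The density of $\sqrt na_i$ is bounded, so $\mathbb EQ\le C(\rho+\tau_*)$. By Bernstein's inequality and (11), typically
$$\tau_*Q\le C\tau_*(\rho+\tau_*+\nu)\le C\mu\omega,\qquad\|Dg\|^2\le\tfrac12+\nu .$$

Write $f$ as a sum of coordinate functions $f_i$. Each $f_i$ is $k_i$-Lipschitz, and it has slope $\sqrt2\mu(Dg)_i$ on the half-line containing $a_i$. Thus, for $0<\tau\le\tau_*$,
$$f_i(b_i+z_i)-f_i(b_i)-\frac{z_i^2}{2\tau}\le\tau\mu^2(Dg)_i^2+\frac\tau2k_i^21_{i\in J}.$$
Indeed, the left side is nonpositive if $|z_i|>2\tau k_i$. Otherwise, for $i\notin J$, both $b_i$ and $b_i+z_i$ have the sign of $a_i$. Summing with $\tau=\|z\|/\mu$ gives
$$f(b+z)-f(b)\le\mu\|z\|+\mu t_*\nu+\tau_*Q/2\le\mu\|z\|+C\mu\omega .$$

It remains to bound $f(b)$. The vectors $R(b)$ and $R(pa+rg'')$ agree outside $J$, so
$$f(b)\le t_*Q+\langle\xi,R(pa+rg'')\rangle+\mu\langle g,\phi(b)-\phi(a)\rangle .$$
The first term is at most $2\tau_*Q\le C\mu\omega$.

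The two inner products are centered Gaussian processes in $\xi$ and in $g$, respectively, conditionally on the other vectors. Their increments are dominated by those of $\sqrt2\langle\xi,(p-1)a+rg''\rangle$ and $\sqrt2\langle g,b-a\rangle$. When $\|a\|,\|g''\|,\|u\|\le2$, the Sudakov–Fernique inequality bounds their expected suprema by $C\rho/\sqrt n$. By Gaussian concentration, the suprema are typically at most $C\rho\nu\le C\mu\omega$. This proves (14). ∎

*Proof of Corollary 4.2.* Lemma 5.6 with $\nu=L^{-2}$ gives
$$\max_\Delta\langle\nabla F(0),\Delta\rangle=\omega\sum_l\|\sqrt2D_lv_l\|\|h_{l-1}\|=(1+o(1))\omega L .$$
Part 1 follows from Theorem 4.3, and part 3 from Theorems 4.1 and 4.2.

In part 2, Corollary 4.1 gives the claim about the features. By Theorem 4.1,
$$|F(\Delta)-F(0)|\le C\big(\omega^{3/5}+|\langle w,x_L\rangle|\big).$$
With probability tending to one, $|\langle w,x_L\rangle|\le L^{-2}$, so the right side is $o(\omega L)$. The maximal error is therefore asymptotic to the maximal linear term. ∎

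## 6 Conclusion

The worst-case movement of the features of a wide random ReLU network has been determined up to constant factors. The linearization at initialization is accurate up to radius $L^{-5/2}$, and the features are stable up to radius $L^{-5/4}$. Their direction obeys a bound that does not depend on the depth.

Two questions remain. Theorem 4.3 gives the exact threshold, but we have not proved a matching lower bound for the error below it. We have also not determined the radius at which the back-propagated gradients become unstable. That estimate is needed to carry these improvements through a complete analysis of gradient descent.
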